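# Sharp Moment Conditions for Estimating the Error Density in a Semiparametric Transformation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model $\Lambda_{\theta_o}(Y)=m(X)+\varepsilon$, with $\varepsilon$ centred and independent of $X$, the error density can be estimated as if the errors were observed, provided that $\varepsilon$ and the derivatives of the transformation have enough moments. We determine what remains true when only $E|\varepsilon|^r$ is bounded. We take $X$ and $\theta_o$ scalar and $m$ Lipschitz and nonconstant. The error density has smoothness $\beta\ge2$ and is positive at the point of estimation and in the centre of the distribution. For smooth, convexly ordered families with growth index $\kappa$, the pointwise minimax rate is $n^{-\beta/(2\beta+1)}+n^{-(r-1)/s}$, where $s$ is the median of $r$, $2\kappa-2$ and $r+2$. An unknown transformation parameter can therefore slow the rate by a power of $n$, although it is itself root-$n$ estimable. The Box–Cox, arcsinh and Zellner–Revankar families give three different rates. Uniform root-$n$ estimation of the error distribution function at a point requires exactly two, three and four moments, respectively.

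## 1 Introduction

Suppose that we observe $n$ independent copies of a pair $(X,Y)$ of real random variables satisfying
$$\Lambda_{\theta_o}(Y)=m(X)+\varepsilon. \tag{1.1}$$
Here $\{\Lambda_\theta:\theta\in\Theta\}$ is a known family of increasing functions on an open interval $\mathcal D$, and $\Theta$ is a compact interval. The error $\varepsilon$ is centred and independent of $X$, with density $f$ and distribution function $F$. The parameter $\theta_o$ and the function $m$ are unknown.

Samb, Heuchenne and Van Keilegom (2011), hereafter SHV, constructed a residual-based kernel estimator for which
$$\widehat f(t)=\widetilde f(t)+o_P\big((nb)^{-1/2}\big),\qquad \widetilde f(t)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{\varepsilon_i-t}b\Big). \tag{1.2}$$
See also Colling, Heuchenne, Samb and Van Keilegom (2015). SHV assume four moments for $\varepsilon$, four conditional moments for $\partial_\theta\Lambda_{\theta}(Y)$ at $\theta_o$, and integrable local envelopes for $\Lambda_\theta(Y)$ and its derivatives. We ask how far any estimator can lower these requirements.

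We keep a single moment bound, $E|\varepsilon|^r\le M$ with $r>1$. Under the conditions of Section 2.3, the minimax rates are $n^{-\gamma}$ for $F(t)$ and $n^{-\beta/(2\beta+1)}+n^{-\gamma}$ for $f(t)$, where
$$\gamma=\min\Big\{\frac12,\frac{r-1}s\Big\},\qquad s=\max\{r,\min(2\kappa-2,\,r+2)\}. \tag{1.3}$$
Roughly, $\kappa$ is the power of $\Lambda_\theta$ that bounds $\partial_\theta\Lambda_\theta$. At the bandwidth $b\asymp n^{-1/(2\beta+1)}$, property (1.2) is attainable for every smooth, convexly ordered family once $r>4-3/(\beta+1)$. This threshold cannot be lowered, even if the distribution is held fixed as $n$ grows.

The exponent has a simple explanation. Place a cluster of errors of mass $N^{-r}$ at distance $N$, with width of order $N$. Changing $\theta$ by $N^{1-\kappa}$ moves the cluster by an amount of order $N$. Because errors are centred, the rest of the density then moves by $N^{1-r}$. The central observations carry information $nN^{2-2\kappa}$ about this change. The cluster carries information $nN^{-r-2}$, since the covariate shifts it by a fraction $1/N$ of its width. The change is undetectable when both quantities are small. For $2\kappa-2>r+2$ the outliers are the more informative part of the sample, and our estimator is built to use them.

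That estimating a transformation can inflate variances goes back to Bickel and Doksum (1981); see also Carroll and Ruppert (1981). In model (1.1), Linton, Sperlich and Van Keilegom (2008) and Colling and Van Keilegom (2020) obtained root-$n$ estimators of $\theta_o$. Heuchenne, Samb and Van Keilegom (2015) estimated $F$ at the same rate, and Neumeyer, Noh and Van Keilegom (2016) allowed heteroscedasticity. Under the conditions of these papers, the transformation does not change rates of convergence. For error density estimation without a transformation, see Efromovich (2005).

The closest lower bound concerns a mean with $r\le2$ moments. Its rate is $n^{-(r-1)/r}$ and is attained by truncation (Bubeck, Cesa-Bianchi and Lugosi, 2013; Devroye, Lerasle, Lugosi and Oliveira, 2016). This is the case $s=r$ of (1.3). Khan and Tamer (2010) showed, in other models, that identification through mean restrictions can lead to rates governed by tails. We know of no earlier result giving the other two cases of (1.3).

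Section 2 defines the estimators and lists the assumptions. Section 3 states the results, and Section 4 applies them to the usual families. Section 5 concludes, and Section 6 contains the proofs.

## 2 Definitions and assumptions

### 2.1 Construction of the estimators

The construction uses the constants $M,r,\kappa$ and the function $L$ of Section 2.3. If $r>4$ we replace it by $4$, which enlarges the model and leaves $\gamma=1/2$. Put $N=n^{1/s}$ and $[v]_a=\max\{-a,\min(v,a)\}$. Split the sample into three blocks of nearly equal size. An estimator that is undefined because some set is empty is given an arbitrary value.

**Step 1 (first block).** Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. Let $\widehat Q(x,\tau)$ be the empirical $\tau$-quantile of the responses in the bin containing $x$. Define
$$\mathcal Ig(x,\tau)=\int_0^1(1\{u\le x\}-x)\{g(u,\tau)-g(u,1/2)\}\,du,$$
and let $\|\cdot\|$ be the $L^1$ norm on $[0,1]\times[1/4,3/4]$. Set
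$$\widehat\theta=\arg\min_{\theta\in\Theta}\|\mathcal I\Lambda_\theta(\widehat Q)\|,\qquad \widehat\mu(x)=\Lambda_{\widehat\theta}(\widehat Q(x,1/2)).$$
This follows the classical idea of making spread independent of level (Tukey, 1977). The function $\widehat\mu$ estimates $m+\nu$, where $\nu$ is the median of $\varepsilon$.

**Step 2 (second block).** We estimate $\nu$. Write $\widehat E$ for the average over this block, and $\widehat E_A$ for the average over its observations with $X_i\in A$. If $s<r+2$, put
$$\widehat\nu=\widehat E\{\widehat\mu(X)-[\Lambda_{\widehat\theta}(Y)]_N\}. \tag{2.1}$$

If $s=r+2$, divide $[0,1]$ into $\lceil4M^2\rceil$ equal cells. Let $A$ be a cell containing a maximiser of $\widehat\mu$, and $B$ one containing a minimiser. Put $a=3M+1$, $\lambda=16M$, $L_0=L(4a+2)$ and
$$W_\theta=(\Lambda_\theta(Y)-\widehat\mu(X)-a)_+,\qquad G(v)=\int_0^v\{\min(u,2N-u)\}_+\,du,$$
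$$\widehat\Theta=\{\theta\in\Theta:(\widehat E_A+\widehat E_B)(W_\theta\wedge N)^r\le3M\}.$$
The right tail contribution $\pi_+=E(\varepsilon-\nu-a)_+$ is estimated by
$$\widehat\pi_+=\sup_{\theta\in\widehat\Theta}\Big\{\widehat E_B(W_\theta\wedge N)-\lambda\big|(\widehat E_A-\widehat E_B)G(W_\theta)\big|-2L_0|\theta-\widehat\theta|\Big\}. \tag{2.2}$$
A value of $\theta$ that stretches the tail too much stretches it more on $A$ than on $B$, and the penalties then cancel the gain in the first term.

Define $\widehat\pi_-$ in the same way from $(\widehat\mu(X)-\Lambda_\theta(Y)-a)_+$, with $A$ and $B$ interchanged. Then set
$$\widehat\nu=\widehat\pi_--\widehat\pi_+-\widehat E[\Lambda_{\widehat\theta}(Y)-\widehat\mu(X)]_a. \tag{2.3}$$

**Step 3 (third block).** Form the residuals $\widehat\varepsilon_i=\Lambda_{\widehat\theta}(Y_i)-\widehat\mu(X_i)+\widehat\nu$. Permuting the blocks cyclically gives a residual for every observation. The estimators are
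$$\widehat f(t)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{\widehat\varepsilon_i-t}b\Big),\qquad \widehat F(t)=\frac1n\sum_{i=1}^n1\{\widehat\varepsilon_i\le t\}.$$

### 2.2 Notations

A dot denotes differentiation in $\theta$, and a prime differentiation in the argument. We write
$$\sigma_\theta=\dot\Lambda'_\theta/\Lambda'_\theta,\qquad T_\theta=\Lambda_\theta\circ\Lambda_{\theta_o}^{-1},\qquad Z=\Lambda_{\theta_o}(Y),\qquad d=\widehat\mu-m-\nu.$$
The letters $c,C$ denote positive constants, and $\Phi_n$ denotes an arbitrary estimator. The symbols $O_P$ and $o_P$ are uniform over the class $\mathcal P$ defined next.

### 2.3 Technical assumptions

Fix $t\in\mathbb R$, $\beta\ge2$, $r>1$ and $M\ge1$. Let $\mathcal P$ be the class of models (1.1) satisfying the following conditions.

**(P1)** $X$ has a density on $[0,1]$ with values in $[1/M,M]$.

**(P2)** $|m|\le M$, $m$ is $M$-Lipschitz, and $\max m-\min m\ge1/M$.

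**(P3)** $E|\varepsilon|^r\le M$.

**(P4)** With $\ell=\lceil\beta\rceil-1$, the functions $f,\dots,f^{(\ell)}$ are bounded by $M$, and $f^{(\ell)}$ is Hölder of order $\beta-\ell$ with constant $M$. Also, $f\ge1/M$ at $t$ and on $[F^{-1}(1/5),F^{-1}(4/5)]$.

Throughout, $K$ is Lipschitz, is supported in $[-1,1]$, integrates to one and has vanishing moments of orders $1,\dots,\ell$. The bandwidth satisfies $b\to0$ and $nb^4\to\infty$.

The remaining conditions concern only the known family. They involve an index $\kappa\in(1,\infty]$.

**(T1)** $\Lambda_\theta(y)$ is twice continuously differentiable in $(\theta,y)$, and $\Lambda'_\theta>0$. There is a $y_0$ with $\Lambda_\theta(y_0)=0$ and $\Lambda'_\theta(y_0)=1$ for all $\theta$. For each $a>0$,
$$L(a)=\sup\{|\dot\Lambda_\theta(y)|:|\Lambda_\theta(y)|\le a\}<\infty.$$

**(T2)** On each side of $y_0$, the function $\sigma_\theta$ is strictly monotone, in a direction that does not depend on $\theta$.

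**(T3)** $|\dot\Lambda_\theta(y)|\le C(1+|\Lambda_\theta(y)|)^\kappa$. This condition is void if $\kappa=\infty$.

**(T4)** There is a $\theta_*$ with $\Lambda_{\theta_*}(\mathcal D)=\mathbb R$, and for all large $N$ there are $\theta_{0N},\theta_{1N}=\theta_*+O(N^{1-\kappa})$ in $\Theta$, such that
$$S_N(u)=N^{-1}\Lambda_{\theta_{1N}}\circ\Lambda_{\theta_{0N}}^{-1}(Nu)$$
is defined on $[2,3]$ and converges there uniformly, with all its derivatives. The limit $S$ satisfies $S'(u)>0$ and $S(u)\ne u$ on $[2,3]$. If $\kappa=\infty$, the $O$-term means smaller than every negative power of $N$.

Condition (T2) makes $T_\theta$ convex or concave on each half-line, so that the family is convexly ordered in the sense of van Zwet (1964). Condition (T4) says that the exponent in (T3) is attained. When both hold we call $\kappa$ the growth index.

## 3 Asymptotic results

The first result is the upper bound. With $\kappa=\infty$ it needs only (T1) and (T2).

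**Theorem 3.1.** *Assume (T1)–(T3). Then, uniformly over $\mathcal P$,*
$$\widehat\theta-\theta_o=O_P(n^{-1/2}),\qquad \widehat F(t)-F(t)=O_P(n^{-\gamma}),$$
$$\widehat f(t)-\widetilde f(t)=O_P(n^{-\gamma})+o_P\big((nb)^{-1/2}\big).$$
*If $b\asymp n^{-1/(2\beta+1)}$, then $\widehat f(t)-f(t)=O_P(n^{-\beta/(2\beta+1)}+n^{-\gamma})$.*

No estimator can remove the term $n^{-\gamma}$.

**Theorem 3.2.** *Assume (T1) and (T4), and let $M$ be large enough. There is a $c>0$ such that, for all large $n$ and every estimator $\Phi_n$,*
$$\sup_{\mathcal P}P\big(|\Phi_n-F(t)|\ge cn^{-\gamma}\big)\ge c,$$
$$\sup_{\mathcal P}P\big(|\Phi_n-f(t)|\ge c\{n^{-\beta/(2\beta+1)}+n^{-\gamma}\}\big)\ge c.$$
*If $\gamma<1/2$, then also $\sup_{\mathcal P}P(|\Phi_n-\widetilde f(t)|\ge cn^{-\gamma})\ge c$.*

The proof uses only a uniform design, linear regression functions, and infinitely differentiable error densities with compact support. Under (T1)–(T4) and for large $M$, the two theorems show that
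$$\text{some estimator satisfies (1.2) uniformly over }\mathcal P\iff b\,n^{1-2\gamma}\to0. \tag{3.1}$$

SHV work with a fixed distribution. The next result shows that giving up uniformity does not improve the worst-case exponent. It also shows that some condition like (T2) is needed in the tails.

**Theorem 3.3.** *Let $M$ be large enough, and let $(\rho_n)$ be a positive sequence.*

*(i) There is a $C^\infty$ family satisfying (T1) and (T2) with the following property. For every sequence $\Phi_n$ and every $\rho_n=o(n^{-(r-1)/(r+2)})$, some fixed $P\in\mathcal P$, with $m$ linear and $f\in C^\infty$, satisfies*
$$\limsup_n P(|\Phi_n-f(t)|>\rho_n)\ge1/2.$$

*(ii) For every $r>1$, $R>0$ and $\rho_n\to0$, there is a $C^\infty$ family that satisfies (T1), satisfies the monotonicity in (T2) for $|y|\le R$, and has*
$$\limsup_n\ \inf_{\Phi_n}\ \sup_{\mathcal P}P(|\Phi_n-f(t)|>\rho_n)\ge1/2.$$

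Suppose that $r<4-3/(\beta+1)$, which is equivalent to $(r-1)/(r+2)<\beta/(2\beta+1)$. For the family in (i) and $b\asymp n^{-1/(2\beta+1)}$, every estimator then violates (1.2) at some fixed distribution.

## 4 Examples

The first three families below are those listed by Linton, Sperlich and Van Keilegom (2008), normalised as in (T1).

**Box–Cox and Manly.** Let $0$ be interior to $\Theta$. The two families differ only by the substitution $y\mapsto\log y$, so take $\Lambda_\theta(y)=(e^{\theta y}-1)/\theta$, as in the simulations of SHV. Then $\sigma_\theta(y)=y$. With $z=\Lambda_\theta(y)$,
$$0\le\dot\Lambda_\theta(y)=\theta^{-2}\{(1+\theta z)\log(1+\theta z)-\theta z\}\le z^2.$$
The choice $\theta_{0N}=0$, $\theta_{1N}=1/N$ gives $S_N(u)=e^u-1$. Hence (T1)–(T4) hold with $\kappa=2$.

**Arcsinh.** Let $\Lambda_\theta(y)=\theta^{-1/2}\operatorname{arcsinh}(\theta^{1/2}y)$ and $\Theta=[0,1]$. Then $\sigma_\theta(y)=-y^2/\{2(1+\theta y^2)\}$. In terms of $z=\Lambda_\theta(y)$ this equals $-\tanh^2(\theta^{1/2}z)/(2\theta)$, and integration in $z$ gives $|\dot\Lambda_\theta(y)|\le|z|^3/6$. The choice $\theta_{0N}=0$, $\theta_{1N}=N^{-2}$ gives $S_N=\operatorname{arcsinh}$. Hence $\kappa=3$.

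**Zellner–Revankar.** The normalised form of $\log y+\vartheta y^2$ is
$$\Lambda_\theta(y)=(1-\theta)\log y+\theta(y^2-1)/2,\qquad\Theta=[0,1/2].$$
Here $\sigma_\theta(y)=(y^2-1)/(1-\theta+\theta y^2)$ is strictly increasing. Also $L(a)<\infty$, because $|\Lambda_\theta(y)|\ge|\log y|/2$. Take $\theta_{0N}=2Ne^{-2N}$ and $\theta_{1N}=2\theta_{0N}$. At $y=e^N\sqrt w$, the two transformations divided by $N$ converge to $1+w$ and $1+2w$, with all derivatives, locally uniformly in $w>0$. Thus $S(u)=2u-1$ and $\kappa=\infty$.

**Yeo–Johnson.** On each half-line this is, up to sign, a Manly transformation of $\log(1+|y|)$. So $\kappa=2$ when $0$ is interior to $\Theta$.

Table 1 collects the consequences. Its first row is the classical benchmark, which our proofs give when $\widehat\theta=\theta_o$ and $s=r$.

| Family | $\gamma$, before capping at $1/2$ | $F(t)$ is root-$n$ estimable iff | (1.2) is attainable iff |
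|---|---|---|---|
| Known transformation onto $\mathbb R$ | $(r-1)/r$ | $r\ge2$ | $r>2-\frac1{\beta+1}$ |
| Box–Cox, Manly, Yeo–Johnson | $(r-1)/2$ | $r\ge2$ | $r>2-\frac1{2\beta+1}$ |
| Arcsinh | $(r-1)/\min(4,r+2)$ | $r\ge3$ | $r>3-\frac2{2\beta+1}$ |
| Zellner–Revankar | $(r-1)/(r+2)$ | $r\ge4$ | $r>4-\frac3{\beta+1}$ |

*Table 1. All statements are uniform over $\mathcal P$, for large $M$. In the last column, $b\asymp n^{-1/(2\beta+1)}$.*

For example, a variance bound suffices for (1.2) in the Box–Cox family. In the arcsinh and Zellner–Revankar families it gives only the rate $n^{-1/4}$, however large $\beta$ is. In the latter family this remains so even if $\theta_o$ is known to be one of two numbers less than $\exp(-n^{1/4})$ apart.

## 5 Conclusions

We have found the exact moment thresholds for estimating the error density as if the errors were observed. For the distribution function, four moments give the root-$n$ rate in every family satisfying (T1) and (T2), and no smaller number does.

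These results are compatible with those of SHV, whose moment conditions exclude the phenomenon. The loss comes entirely from the normalisation $E\varepsilon=0$: in the proof of Theorem 3.1, only $\widehat\nu$ contributes the term $n^{-\gamma}$ when $\gamma<1/2$. This is a reason to centre at the median when heavy tails are suspected.

Our estimator uses $r$ and $M$, and $\theta$ is scalar. We do not treat adaptation or families with several parameters.

## 6 Proofs

The theorems are proved first, and the auxiliary lemmas follow.

**Proof of Theorem 3.1.** The claim on $\widehat\theta$ is part of Lemma 6.2. The residuals of the third block equal $\Lambda_{\widehat\theta}(Y_i)-m(X_i)-\delta(X_i)$, where $\delta=d-(\widehat\nu-\nu)$. Condition on the first two blocks. Lemmas 6.2 and 6.4 give
$$\|\delta\|_\infty=o_P(1),\qquad E\delta(X)=O_P(n^{-\gamma}),\qquad E\delta^2(X)=O_P(n^{-1/2}+n^{-2\gamma}).$$
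By Lemma 6.5, the contribution of the third block to $\widehat f(t)-\widetilde f(t)$ has conditional mean $O_P(n^{-\gamma})$. Its conditional standard deviation is
$$O_P\big((nb^3)^{-1/2}(n^{-1/4}+n^{-\gamma})\big)=o_P\big((nb)^{-1/2}+n^{-\gamma}\big),$$
because $nb^4\to\infty$. By the same lemma, the block average of $1\{\widehat\varepsilon_i\le t\}$ has conditional mean $F(t)+O_P(n^{-\gamma})$, and its conditional variance is $O(1/n)$. The other blocks are handled identically. The last claim follows from the usual bound $\widetilde f(t)-f(t)=O_P(b^\beta+(nb)^{-1/2})$. $\square$

**Proof of Theorem 3.2.** Let $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. Le Cam's inequalities (Tsybakov, 2009, Section 2.4) give, for every event $\mathcal E$,
$$P_0^n(\mathcal E)+P_1^n(\mathcal E^c)\ge\max\big\{\tfrac12(1-H^2/2)^{2n},\ 1-\sqrt n\,H\big\}. \tag{6.1}$$
We also use that a function $g\ge0$ on $\mathbb R$ with bounded second derivative has a Lipschitz square root, since $g'^2\le2g\|g''\|_\infty$.

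*Construction.* Let $X$ be uniform, and let $m_*(x)$ equal $x$ plus a constant. Let $f_*$ be a centred, compactly supported $C^\infty$ density with $f_*(t)>0$ and $f'_*(t)\ne0$. Let $U_0$ have a $C^\infty$ density supported in $[9/4,11/4]$, and put $U_1=S_N(U_0)$. For large $N$, the densities $g_j$ of $U_j$ are supported in a fixed compact subset of $(0,\infty)$, and each of their derivatives is bounded uniformly in $N$.

For $0<p\le N^{-r}$ and $j=0,1$, put $c_j=pN\,EU_j$. Define $P_j$ by the parameter $\theta_{jN}$, the regression function $m_j=m_*+c_j$ and the centred density
$$f_j(u)=(1-p)f_*(u+c_j)+\frac pN\,g_j\Big(\frac{u+c_j}N\Big).$$
Under $P_j$, the variable $\Lambda_{\theta_{jN}}(Y)-m_*(X)$ is drawn from $f_*$ with probability $1-p$, and equals $NU_j$ otherwise. By (T4), the resulting values of $\Lambda_{\theta_{jN}}(Y)$ lie in the range of $\Lambda_{\theta_{jN}}$ for large $N$. So $P_j$ is well defined.

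As $N\to\infty$, we have $c_j\to0$ and $f_j\to f_*$ in every $C^k$ norm. Moreover,
$$\int|u|^rf_j(u)\,du\le\int|u|^rf_*(u)\,du+CpN^r+o(1). \tag{6.2}$$
Since $S(u)-u$ has constant sign, $|c_1-c_0|\asymp pN$. The second component of $f_j$ vanishes on $(-\infty,t+1]$ for large $N$. Therefore
$$|f_1(t)-f_0(t)|\asymp|F_1(t)-F_0(t)|\asymp pN. \tag{6.3}$$

*Distance.* We compare the two mixture components separately, given $X=x$. The first has density $f_*(\Lambda_\theta(y)-m_*(x))\Lambda'_\theta(y)$. For $\theta$ near $\theta_*$, its square root is supported in a fixed compact subset of $\mathcal D$ and is Lipschitz in $\theta$.

The second component is the law of $\Lambda_{\theta_{jN}}^{-1}(NU_j+m_*(x))$. Deleting $m_*(x)$ translates $U_j$ by $O(1/N)$, and so changes this law by $O(1/N)$ in Hellinger distance. After the deletion the laws for $j=0,1$ coincide, by the definition of $S_N$. Joint convexity of $H^2$ now yields
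$$H^2\le C_*|\theta_{1N}-\theta_{0N}|^2+CpN^{-2}. \tag{6.4}$$
For large $N$, the constants $C$ in (6.2) and (6.4) depend only on $S$, $g_0$, $r$ and a bound for $|m_*|$. So far we have used that $\theta_{jN}\to\theta_*$, but not the speed of this convergence.

*The case $\gamma<1/2$.* Choose $f_*$ positive exactly on an open interval, and set $N=n^{1/s}$ and $p=N^{-r}$. Then $pN=n^{-\gamma}$, and $P_0,P_1\in\mathcal P$ for large $M$ and $n$.

If $s>r$, then $s=\min(2\kappa-2,r+2)$. Hence $|\theta_{1N}-\theta_{0N}|=O(n^{-1/2})$, and (6.4) gives $H^2=O(1/n)$. If $s=r$, redefine $P_1$ as the model $(\theta_{0N},m_*,f_*)$, with $c_1=0$. Then $H^2\le2p=2/n$, and (6.3) still holds. In both cases, (6.1) gives the lower bound $n^{-\gamma}$ for $f(t)$ and $F(t)$.

Let $\widetilde f_j(t)$ be the kernel estimator computed from the residuals defined by the parameters of $P_j$. It is a statistic, and it equals $\widetilde f(t)$ under $P_j$. Apply Lemma 6.5 under $P_0$ with $\delta=c_1-c_0$. Since $n^{-1/2}=o(n^{-\gamma})$ and $nb^3\to\infty$,
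$$\widetilde f_1(t)-\widetilde f_0(t)=\{f_*'(t)+o_P(1)\}(c_1-c_0).$$
Now (6.1), with $\mathcal E=\{|\Phi_n-\widetilde f_1(t)|<cn^{-\gamma}\}$ and $c$ small, proves the last claim of the theorem.

*The remaining terms.* Keep $\theta_*$ and $m_*$ fixed. Compare $f_*$ with $f_*+h^\beta\omega((\cdot-t)/h)$, where $h=n^{-1/(2\beta+1)}$ and $\omega$ is smooth, even and compactly supported, with $\int\omega=0\ne\omega(0)$. This gives $H^2=O(1/n)$, and hence the bound $n^{-\beta/(2\beta+1)}$ for $f(t)$.

The bound $n^{-1/2}$ for $F(t)$ follows in the same way from $f_*+n^{-1/2}\omega_1$. Here $\omega_1$ is smooth, is supported near $t$, and satisfies $\int\omega_1=\int u\,\omega_1(u)\,du=0\ne\int_{-\infty}^t\omega_1$. $\square$

**Proof of Theorem 3.3.** In both parts, $\mathcal D=\mathbb R$, $\Theta=[0,1]$, and $\Lambda_\theta$ is a flow:
$$\dot\Lambda_\theta(y)=\psi(\Lambda_\theta(y)),\qquad\Lambda_0(y)=y.$$
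Suppose that $\psi$ is smooth, that $\psi(0)=\psi'(0)=0$, and that the flow exists for all real times. Then (T1) holds with $y_0=0$, and each $\Lambda_\theta$ is onto $\mathbb R$. Moreover, $\sigma_\theta=\psi'\circ\Lambda_\theta$ and $\Lambda_{\theta+\eta}\circ\Lambda_\theta^{-1}=\Lambda_\eta$. Put $\psi_0(z)=\sqrt{1+z^2}-1$.

*(i)* Let $\chi$ be smooth and convex, with $\chi(u)=u_+$ for $|u|\ge1$. Put $N_1=2$, $N_{k+1}=2N_k\exp(e^{N_k})$ and
$$\psi(z)=\psi_0(z)+\sum_ke^{N_k}\chi(z-N_k).$$
On $[N_k,N_{k+1}/2]$ we have $\psi(z)\le Ce^{N_k}z$, so the flow needs time at least $1/C$ to cross this interval. Also $\psi(z)\le|z|$ for $z<0$. The flow therefore exists for all times. Strict convexity of $\psi$ gives (T2).

For any $\theta_*<1$ and $N=N_k$, take $\theta_{0N}=\theta_*$ and $\theta_{1N}=\theta_*+e^{-N}$. Then $S_N$ is the time-one map of the field $u\mapsto e^{-N}\psi(Nu)/N$. This field converges to $u-1$, with all derivatives, locally uniformly on $(1,\infty)$. The preceding construction is thus available along $(N_k)$ at every $\theta_*<1$, always with $S(u)=1+e(u-1)$.

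We apply it repeatedly, in the manner of the individual lower bounds of Birgé (1986). Let $P^{(1)}$ be the model $(0,m_*,f_*)$, with $f_*$ positive exactly on an open interval. Given $P^{(j)}$, use it as the base model, with $p=2^{-j}N^{-r}$ and $n_j=\lfloor N^{r+2}\rfloor$.

For $N$ large, (6.4) gives $n_jH^2\le C2^{-j}$, and (6.3) gives a separation larger than $4\rho_{n_j}$. By (6.1), one of the two models, which we call $P^{(j+1)}$, satisfies
$$P^{(j+1)}\big(|\Phi_{n_j}-f^{(j+1)}(t)|>2\rho_{n_j}\big)\ge\tfrac12-C2^{-j/2}. \tag{6.5}$$
As $N\to\infty$, both candidates approach $P^{(j)}$ in the parameter, in the intercept, in the $C^{j+\ell+1}$ norm of the density, and in total variation. Take $N$ so large that $n_j$ exceeds all earlier $n_i$ and that all four distances are below
$$c\,2^{-j}\min\{1,\ \rho_{n_i},\ 1/n_i:\ i<j\}.$$
For small $c$, this keeps the parameter below $1$. It also preserves the positivity conditions in (P4) and the condition $f'(t)\ne0$.

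The models converge to a model $P$ with $f\in C^\infty$. By (6.2), enlarging $N$ if necessary, the $r$th moment grows by at most $C2^{-j}$ at stage $j$. By uniform integrability, $f$ is a centred density, and $P\in\mathcal P$ for large $M$.

Finally, $|f(t)-f^{(j+1)}(t)|\le\rho_{n_j}$, and the $n_j$-fold products of $P$ and $P^{(j+1)}$ are within $2^{-j}$ in total variation. So (6.5) proves the claim.

*(ii)* Start with $N_1>eR+1$. Given $N_k$, choose $n_k\ge k$ with $\rho_{n_k}\le N_k^{1-r}/k$. Put $h_k=n_kN_k$ and $N_{k+1}=6N_k+h_k$. Let $\psi$ be smooth, positive on $(0,\infty)$, equal to $\psi_0$ on $(-\infty,eR]$, and equal to $h_k$ on $[N_k,5N_k+h_k]$.

Each of these plateaus takes time at least one to cross, so the flow exists for all times. For $|y|\le R$ and $\theta\in[0,1]$ it stays below $eR$, which gives the required monotonicity.

Take $N=N_k$, $p=N^{-r}$, $\theta_{0N}=0$ and $\theta_{1N}=1/n_k$. Then $S_N(u)=u+1$, and the second mixture components of $P_0$ and $P_1$ coincide exactly. Hence $H^2=O(n_k^{-2})$, while the separation (6.3) is of order $N_k^{1-r}$. Apply (6.1) with $n=n_k$. $\square$

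The lemmas use the following immediate consequence of (T1):
$$\theta\mapsto[\Lambda_\theta(y)]_a\ \text{ is }L(a)\text{-Lipschitz, for all }y\text{ and }a>0. \tag{6.6}$$

**Lemma 6.1.** *Assume (T1). For each $\alpha>0$ there is a compact interval $\mathcal D_\alpha\subset\mathcal D$ such that $m(x)+u\in\Lambda_{\theta_o}(\mathcal D_\alpha)$ for all models in $\mathcal P$, all $x$, and all $u$ with $\alpha\le F(u)\le1-\alpha$.*

**Proof.** These numbers $z=m(x)+u$ are uniformly bounded, by (P2) and (P3). Since $f\le M$ and $m$ is continuous, $Z$ falls on each side of $[z-\alpha/(2M),z+\alpha/(2M)]$ with positive probability. This interval is therefore contained in $\Lambda_{\theta_o}(\mathcal D)$.

Suppose that the claim fails. Then there are $\theta_k\to\theta$, and points $y_k,y_k^*$ tending to the same end of $\mathcal D$, such that $\Lambda_{\theta_k}(y_k)$ and $\Lambda_{\theta_k}(y_k^*)$ are bounded and $\alpha/(2M)$ apart. By (6.6), replacing $\theta_k$ by $\theta$ changes these values by $o(1)$. This is impossible, because the monotone function $\Lambda_\theta$ has a limit at that end. $\square$

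**Lemma 6.2.** *Assume (T1) and (T2). Then $\|d\|_\infty=o_P(1)$. For nonrandom, uniformly bounded $\varphi$, each of $\widehat\theta-\theta_o$, $\int_0^1 d(x)^2dx$ and $\int_0^1d(x)\varphi(x)\,dx$ is $O_P(n^{-1/2})$.*

**Proof.** Put $q=F^{-1}$ and $Q(x,\tau)=\Lambda_{\theta_o}^{-1}(m(x)+q(\tau))$. We first show that, uniformly over $\mathcal P$ and $\Theta$,
$$\|\mathcal I\Lambda_\theta(Q)\|\ge c|\theta-\theta_o|. \tag{6.7}$$
If not, take a sequence along which the ratio $\|\mathcal I\Lambda_\theta(Q)\|/|\theta-\theta_o|$ tends to zero. By the Arzelà–Ascoli theorem and Lemma 6.1, we may assume that $\theta$ and $\theta_o$ converge, and that $m,q,Q$ converge uniformly for $\tau\in[1/4,3/4]$. Denote the limits by the same letters. The limit $m$ is nonconstant, and the limit $q$ is strictly increasing.

Since $\mathcal I\Lambda_{\theta_o}(Q)=0$ along the sequence, we obtain
$$\mathcal I\Gamma(Q)=0,\qquad \Gamma=\int_0^1\dot\Lambda_{\theta_o+v(\theta-\theta_o)}\,dv.$$
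With $g=\Gamma\circ\Lambda_{\theta_o}^{-1}$, this says that $g(v+q(\tau))-g(v+q(1/2))$ is constant for $v$ in the range of $m$. Differentiating in $v$ and then varying $\tau$ shows that $g'$ is constant on an interval.

However, $g'\circ\Lambda_{\theta_o}$ equals $\sigma_{\theta_o}$ if $\theta=\theta_o$, and equals $\{\exp(\int_{\theta_o}^\theta\sigma_v\,dv)-1\}/(\theta-\theta_o)$ otherwise. By (T2), neither function is constant on an interval. This proves (6.7).

Now condition on the bin labels. With probability tending to one, every bin contains at least $c\sqrt n$ points. In bin $j$ the $Z_i$ are i.i.d. with a continuous distribution function $G_j$. For $x$ in that bin,
$$F(z-m(x)-Mn^{-1/2})\le G_j(z)\le F(z-m(x)+Mn^{-1/2}).$$
Let $\tau+V_j(\tau)$ be the empirical $\tau$-quantile of the uniform variables $G_j(Z_i)$. The $V_j$ are independent. By the beta law of uniform order statistics, $EV_j(\tau)$ and $EV_j^2(\tau)$ are $O(n^{-1/2})$, uniformly in $j$ and $\tau$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_j\|V_j\|_\infty=o_P(1)$.

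By (P4), $q'$ is bounded and Lipschitz on $[1/5,4/5]$. So, with probability tending to one, for all $j$, all $x$ in bin $j$ and all $\tau\in[1/4,3/4]$,
$$\xi(x,\tau):=\Lambda_{\theta_o}(\widehat Q(x,\tau))-m(x)-q(\tau)=q'(\tau)V_j(\tau)+O\big(V_j^2(\tau)+n^{-1/2}\big).$$
An average of the $\lceil\sqrt n\rceil$ variables $V_j(\tau)$ with bounded weights has mean $O(n^{-1/2})$ and variance $O(1/n)$. Hence $\|\xi\|_\infty=o_P(1)$, and each of $\|\mathcal I\xi\|$, $\int\xi^2(\cdot,1/2)$ and $\int\xi(\cdot,1/2)\varphi$ is $O_P(n^{-1/2})$.

By Lemma 6.1, $Q$ and $\widehat Q$ lie in $\mathcal D_{1/5}$ with probability tending to one. On that event,
$$\Lambda_\theta(\widehat Q)=\Lambda_\theta(Q)+\xi+O(|\theta-\theta_o|\,|\xi|).$$
The definition of $\widehat\theta$ and (6.7) now give
$$\|\mathcal I\xi\|\ge\|\mathcal I\Lambda_{\widehat\theta}(\widehat Q)\|\ge\{c-o_P(1)\}|\widehat\theta-\theta_o|-\|\mathcal I\xi\|.$$
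Thus $\widehat\theta-\theta_o=O_P(n^{-1/2})$. It follows that $d=\xi(\cdot,1/2)+O_P(n^{-1/2})$ uniformly in $x$, which gives the other claims. $\square$

In the next two lemmas we condition on the first block and work on the event $\|d\|_\infty\le1/(32M)$. Since $|\nu|\le2E|\varepsilon|\le2M$, we have $|\widehat\mu|\le a$. The oscillation of $m$ on a cell is at most $1/(4M)$, so
$$\inf_Am-\sup_Bm\ge\frac1M-4\|d\|_\infty-\frac1{2M}\ge\frac4\lambda. \tag{6.8}$$

Reversing the direction of $\Theta$ if necessary, suppose that $\sigma_\theta$ increases to the right of $y_0$. As $\sigma_\theta(y_0)=0$, the value $\Lambda_\theta(y)$ is nondecreasing in $\theta$ for $y\ge y_0$. The variable $W_\theta$ vanishes when $Y\le y_0$, so it too is nondecreasing in $\theta$.

Write $E_A$ and $P_A$ for expectation and probability given $X\in A$, and put
$$\Psi(\theta)=E_B(W_\theta\wedge N)-\lambda(E_A-E_B)G(W_\theta).$$
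The following inequality is the reason for the penalties in (2.2).

**Lemma 6.3.** *Assume (T1) and (T2). For $\theta\ge\theta_o$,*
$$\Psi(\theta)-\Psi(\theta_o)\le2L_0(\theta-\theta_o)+3N\,P_A(W_\theta>N).$$

**Proof.** Put $D(z)=T_\theta(z)-z$ for $z\ge0$, and $D(z)=0$ for $z<0$. Since $T'_\theta\circ\Lambda_{\theta_o}=\exp\int_{\theta_o}^\theta\sigma_v\,dv$, the function $D$ is convex and nondecreasing, with $D(0)=0$.

Draw $x_0$ and $x_1$ from the laws of $X$ given $B$ and given $A$, and use the same independent error $\varepsilon$ for both. Put
$$z_j=m(x_j)+\varepsilon,\qquad v_j=z_j-\widehat\mu(x_j)-a,\qquad D_j=D(z_j).$$
At the $j$th point, $W_{\theta_o}=(v_j)_+$ and $W_\theta=(v_j+D_j)_+$. By (6.8) and the bounds on $d$ and $\widehat\mu$,
$$z_1-z_0\ge4/\lambda,\qquad|v_1-v_0|\le1/\lambda,\qquad z_0\le v_1+2a+1.$$
We have $\Psi(\theta)-\Psi(\theta_o)=E(I-\lambda J_1-\lambda J_2)$, where
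$$I=(v_0+D_0)_+\wedge N-(v_0)_+\wedge N,$$
$$J_1=\int_{D_0}^{D_1}G'(v_1+u)\,du\ge0,\qquad J_2=\int_0^{D_0}\{G'(v_1+u)-G'(v_0+u)\}\,du.$$
Clearly $I\le\min(D_0,N)$. As $G'$ is $1$-Lipschitz and $G$ is $N$-Lipschitz, $\lambda|J_2|\le\min(D_0,2N)$. The integrand is therefore at most
$$\min(2D_0,3N)-\lambda J_1. \tag{6.9}$$
If $v_1+D_1>N$, we bound (6.9) by $3N$. If $D_0=0$, it is nonpositive. Otherwise $z_0>0$ and $v_1+D_1\le N$, and two cases remain.

If $v_1+D_0\le2a+1$, then $0<z_0\le T_\theta(z_0)=z_0+D_0\le4a+2$. By (6.6), $D_0\le L_0(\theta-\theta_o)$.

If $v_1+D_0>2a+1$, then $z_0\le2(v_1+D_0)$. Convexity gives $D_1-D_0\ge(z_1-z_0)D_0/z_0$. Since $G'(v)=v$ on $[0,N]$,
$$\lambda J_1\ge\lambda(v_1+D_0)(D_1-D_0)\ge2D_0,$$
so (6.9) is nonpositive. Taking expectations completes the proof. $\square$

**Lemma 6.4.** *Assume (T1)–(T3). Then $\widehat\nu-\nu=O_P(n^{-\gamma})$.*

**Proof.** *The case $s<r+2$.* Here $N^r\le n$ and $N^{\kappa-1}\le n^{1/2}$. Fix $C_0$ and suppose that $|\widehat\theta-\theta_o|\le C_0n^{-1/2}$. Constants may depend on $C_0$.

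Suppose that $1+|Z|\le cN$ with $c$ small. By (T3), the quantity $1+|\Lambda_\theta(Y)|$ cannot double as $\theta$ moves from $\theta_o$ to $\widehat\theta$. Hence $|\Lambda_{\widehat\theta}(Y)-Z|\le Cn^{-1/2}(1+|Z|)^\kappa$. The complementary event has probability $O(N^{-r})$, so
$$E\big|[\Lambda_{\widehat\theta}(Y)]_N-[Z]_N\big|\le C\big(n^{-1/2}N^{(\kappa-r)_+}+N^{1-r}\big)\le Cn^{-\gamma}.$$
As an estimator of $EZ$, the average $\widehat E[Z]_N$ has bias $O(N^{1-r})$ and standard deviation $O(n^{-1/2}N^{(1-r/2)_+})$. Both are $O(n^{-\gamma})$. By Lemma 6.2, $\widehat E\widehat\mu(X)=EZ+\nu+O_P(n^{-1/2})$. This proves the claim for (2.1).

*The case $s=r+2$.* Recall that $r\le4$, so that $N^{1-r}=n^{-\gamma}$. Condition also on the cell labels of the second block. With probability tending to one, $A$ and $B$ each contain at least $cn$ of its points.

The function $R(\theta)=(E_A+E_B)(W_\theta\wedge N)^r$ is continuous and nondecreasing. We have $R(\theta_o)\le2M$, because $W_{\theta_o}\le\varepsilon_+$. Let $\bar\theta$ be the largest $\theta$ with $R(\theta)\le4M$. Either $\bar\theta=\max\Theta$ or $R(\bar\theta)=4M$.

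At $\theta_o$ and $\bar\theta$, the empirical version of $R$ has variance $O(N^r/n)=o(1)$. By monotonicity, with probability tending to one,
$$\theta_o\in\widehat\Theta\subset\{\theta\le\bar\theta\}.$$

We use the following maximal inequality. If $g_\theta$ is continuous and monotone in $\theta$ and $0\le g_\theta\le g$, then averages of $k$ i.i.d. observations satisfy
$$E\sup_\theta|\widehat Eg_\theta-Eg_\theta|\le C(Eg^2/k)^{1/2}.$$
This follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), because nested subgraphs form a VC class.

For $\theta\le\bar\theta$, both $W_\theta\wedge N$ and $G(W_\theta)$ are bounded by $g=1+(W_{\bar\theta}\wedge N)^2$, and $Eg^2\le CN^{4-r}$. The averages in (2.2) therefore differ from their expectations by
$$O_P(n^{-1/2}N^{2-r/2})=O_P(n^{-\gamma}),$$
uniformly in $\theta\le\bar\theta$.

Next consider the three functions
$$u\mapsto EG(\varepsilon-\nu-a-u),\qquad u\mapsto E(\varepsilon-\nu-a-u)_+,\qquad u\mapsto E[\varepsilon-\nu-u]_a.$$
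Their derivatives are bounded at zero and Lipschitz, uniformly in $N$ and over $\mathcal P$. Evaluate them at $u=d(X)$ and expand around zero. Lemma 6.2 applies to the resulting integrals, because $A$ and $B$ belong to a fixed finite collection. Using also $E(\varepsilon-N)_+\le MN^{1-r}$, we obtain
$$(E_A-E_B)G(W_{\theta_o})=O_P(n^{-1/2}),\qquad E_B(W_{\theta_o}\wedge N)=\pi_++O_P(n^{-\gamma}).$$
In particular, $\Psi(\theta_o)=\pi_++O_P(n^{-\gamma})$. The third expansion, together with (6.6) at level $2a$, gives
$$\widehat E[\Lambda_{\widehat\theta}(Y)-\widehat\mu(X)]_a=E[\varepsilon-\nu]_a+O_P(n^{-1/2}).$$

Taking $\theta=\theta_o$ in (2.2) shows that $\widehat\pi_+\ge\pi_+-O_P(n^{-\gamma})$. For $\theta\le\theta_o$, the criterion is at most $\widehat E_B(W_{\theta_o}\wedge N)=\pi_++O_P(n^{-\gamma})$. For $\theta_o\le\theta\le\bar\theta$, Lemma 6.3 and Markov's inequality bound it by
$$\Psi(\theta_o)+2L_0|\widehat\theta-\theta_o|+12MN^{1-r}+O_P(n^{-\gamma})=\pi_++O_P(n^{-\gamma}).$$
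Hence $\widehat\pi_+=\pi_++O_P(n^{-\gamma})$.

The same argument, applied to $-Y$ and the family $-\Lambda_\theta(-\,\cdot)$, shows that $\widehat\pi_-$ estimates $\pi_-=E(\nu-\varepsilon-a)_+$ at this rate. Since $E\varepsilon=0$, we have $\nu=\pi_--\pi_+-E[\varepsilon-\nu]_a$. The claim follows from (2.3). $\square$

**Lemma 6.5.** *Assume (T1). Let $\theta\in\Theta$ and the function $\delta$ be nonrandom. Put $\eta=|\theta-\theta_o|$, $\varepsilon^*=\Lambda_\theta(Y)-m(X)-\delta(X)$ and*
$$\zeta=b^{-1}\{K((\varepsilon^*-t)/b)-K((\varepsilon-t)/b)\}.$$
*If $\eta+\|\delta\|_\infty+b$ is small enough, then uniformly over $\mathcal P$,*
$$E\zeta=\{f'(t)+O(b)\}E\delta(X)+O\big(\eta+E\delta^2(X)\big),$$
$$E\zeta^2\le Cb^{-3}\big(\eta^2+E\delta^2(X)\big),$$
$$P(\varepsilon^*\le t)=F(t)+f(t)E\delta(X)+O\big(\eta+E\delta^2(X)\big).$$

**Proof.** By (P4), $F$ is bounded away from $0$ and $1$ on a fixed interval $[t-2c,t+2c]$. Given $X=x$, we have $\varepsilon^*=\phi(\varepsilon)$, where $\phi(u)=T_\theta(m(x)+u)-m(x)-\delta(x)$ is increasing. On that interval, Lemma 6.1 and (T1) give
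$$\phi(u)=u-\delta(x)+O(\eta),\qquad\phi'(u)=1+O(\eta).$$
For $|u-t|\le c$, the conditional density of $\varepsilon^*$ is therefore $f(u+\delta(x))+O(\eta)$, and its conditional distribution function is $F(u+\delta(x))+O(\eta)$. As $f'$ is Lipschitz, Taylor expansion gives the first and third claims.

Finally, $\zeta$ vanishes unless $\varepsilon$ or $\varepsilon^*$ is within $b$ of $t$. This event has conditional probability $O(b)$, and on it $|\zeta|\le Cb^{-2}(\eta+|\delta(x)|)$. This gives the second claim. $\square$
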